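# Identifying Generic Concepts in Soft Clustered Federated Learning: Local Sample Thresholds under Feature and Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft clustered federated learning (FL) describes each client as a mixture of $K$ shared concepts. Adaptive methods try to choose $K$ so that clusters follow concept shift and ignore feature and label shift. This paper determines, up to constant factors, how many samples a client must hold before any method can do so.

Consider $K\ge2$ generic concepts with $C\ge3$ classes, a finite input space with at least $64K+C$ points, and sufficiently diverse mixing weights. Each client reweights inputs and labels arbitrarily, possibly depending on its mixing weights. The threshold is $\Theta(K/C+\sqrt K)$ samples per client. Above it, $K$ and the linear span of the concepts are identified, and the span can be estimated from $M$ clients at rate $M^{-1/2}$. Below it, concept sets with different sizes and very different spans can generate identically distributed data. When $C>K$, two samples identify $K$ under either shift alone, so the $\sqrt K$ term comes from their interaction.

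For generic softmax heads on continuous features, the same threshold decides whether a specified new concept can be detected in a fraction of order $M^{-1/2}$ of the clients. We also give thresholds for other families of reweighting shifts. The results are information-theoretic: we give neither an efficient algorithm nor a uniform bound on the number of clients.

## 1 Introduction

In federated learning, many clients train shared models without pooling their data. Their distributions differ in which inputs occur (feature shift), how often each class occurs (label shift), and how inputs relate to labels (concept shift). Clustered FL responds by training several models (Ghosh et al., 2020; Sattler et al., 2020). Soft clustering lets each client mix these models with its own weights (Marfoq et al., 2021).

**Two open challenges rest on one question.** Guo, Tang and Lin (2025) organize clustered FL into four tiers: the objective, the clustering weights, the rule for changing the number of clusters, and the distance between clients. Among the gaps they identify are choosing the number of *soft* clusters and making that choice respond to *concept shift only*. Their method, HCFL$^+$, addresses both empirically. Its convergence analysis takes the assignments as given, which leaves open whether the data determine the number of concepts at all.

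**More clients may not help.** Every new client brings its own unknown mixing weights, input distribution and label bias. These can be correlated, so variation in one may imitate variation in another. We therefore fix the number $n$ of samples per client, allow unlimited clients, and ask how large $n$ must be.

Our contributions are as follows. They concern generic concepts, and the identification statements also require diverse weights (Assumptions 1 and 2).

- On sufficiently large finite input spaces with $C\ge3$ classes, $n=\Theta(K/C+\sqrt K)$ is necessary and sufficient to identify the number of concepts and their span. The lower bound applies to every objective, split rule and distance metric.
- For softmax heads on continuous features, the identification result persists under continuity and boundedness conditions. The same threshold governs detection of a specified new concept at the parametric rate.
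- We bound the threshold for any list of reweighting shifts on a finite space. When the shifts act on subsets of attributes with large alphabets, and these subsets have fractional edge cover number $\rho>1$, identifying $K$ takes $\Theta(K^{1/\rho})$ samples per client.

## 2 Related Works

The soft model is that of FedEM (Marfoq et al., 2021), and the principle of separating only concept shifts comes from FedRC (Guo et al., 2023). Recent methods handle an unknown number of components (Ibrahim et al., 2026) or model several shifts through a semiparametric mixture (Wang et al., 2026). Our product of input and label factors is the factorizable joint shift studied by Tasche (2022). We know of no earlier bound on the local sample size for soft mixtures under two such unrestricted factors.

Without shifts, identification from grouped samples is well understood. When each group comes from one of $K$ components, $2K-1$ samples per group are necessary and sufficient in the worst case (Vandermeulen and Scott, 2019). Generic models need far fewer (Allman et al., 2009). Three words per document identify linearly independent topics under Dirichlet weights (Anandkumar et al., 2012), and Fan et al. (2026) study rates for demixing densities. Under our shifts, the required group size grows polynomially in $K$ even for generic concepts.

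Several ideas in the proofs have precedents. Client-specific unknowns are incidental parameters (Neyman and Scott, 1948). Comparing samples with equal margins underlies conditional logit (Chamberlain, 1980) and algebraic tests for contingency tables (Diaconis and Sturmfels, 1998). Our relations are moment restrictions in the sense of Bonhomme (2012), and the continuous lower bound follows the zero-information approach of Chamberlain (2010). With feature shift alone, the algebra is that of reconstruction from camera projections (Hartley and Schaffalitzky, 2009). The new parts here are the threshold under both shifts and the recovery of the span at that threshold.

## 3 Revisiting Soft Clustering under Feature and Label Shift

### 3.1 Tiers 1 & 2: The Client Model

Let $\mathcal X$ be finite and $\mathcal Y=\{1,\dots,C\}$. A *concept* is a positive array $p(x,y)$ with $\sum_y p(x,y)=1$ for every $x$. Given concepts $p_1,\dots,p_K$, a client has distribution

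$$
P(x,y)\ \propto\ a(x)\,b(y)\sum_{k=1}^K\omega_k\,p_k(x,y). \tag{1}
$$

Here $a>0$ is its feature shift, $b>0$ is its label shift, and $\omega$ is a probability vector.

A *population* $\Pi$ is a joint law of $(a,b,\omega)$, with arbitrary dependence among the three. We observe $M$ independent clients, each with $n$ independent samples. The distribution of the data is therefore determined by the *$n$-sample law* $\mathbb E_\Pi P^{\otimes n}$.

**Assumption 1 (Generic concepts).** The numbers $p_k(x,y)$ with $y<C$ are algebraically independent over $\mathbb Q$.

**Assumption 2 (Diverse weights).** No nonzero homogeneous polynomial in $\omega$ vanishes $\Pi$-almost surely.

Assumption 1 fails only on a Lebesgue null set. Assumption 2 holds whenever $\omega$ has a density, as Dirichlet weights do. We call a population *open* if its support has an interior point in the space of $(a,b,\omega)$, and *full* if its support is that whole space. Both conditions imply diversity.

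### 3.2 Tiers 3 & 4: What Must Be Identified

An adaptive procedure must find $K$. It should also find the span $\mathcal E$ of the concepts, which contains every mixture before shifts are applied. Individual concepts cannot be identified without further assumptions, because slightly enlarging their convex hull gives another representation of the same clients.

## 4 Tackling the Identification Problem

### 4.1 The Threshold under Both Shifts

Let $n_0=n_0(K,C)$ be the least $d$ for which some nonnegative integers $d_1+\dots+d_{C-1}=d$ satisfy

$$
\frac{d!}{d_1!\cdots d_{C-1}!}>\binom{d+K-1}{d}. \tag{2}
$$

For example, $n_0(3,10)=4$. Lemma A.3 shows that $n_0\le 100K/(C-1)+11\sqrt K$ whenever $C\ge3$.

**Theorem 1.** Let $K\ge2$, $C\ge3$ and $|\mathcal X|\ge64K+C$. Let $\Pi$ be a diverse population on generic concepts $p_1,\dots,p_K$.

**(a) Number of concepts.** Suppose $n\ge2n_0$. No population on fewer than $K$ concepts has the same $n$-sample law as $\Pi$. Neither does any diverse population on more than $K$ generic concepts. There is an estimator with $\Pr(\hat K\ne K)\le e^{-\sqrt M/4}$ for all $M$ above an instance-dependent constant.

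**(b) Span.** Suppose $n\ge8n_0$. Every population on at most $K$ concepts with the same $n$-sample law has concept span $\mathcal E$. The orthogonal projector onto $\mathcal E$ can be estimated with error $O_P(M^{-1/2})$.

**(c) Impossibility.** Suppose $n\le\max\{\sqrt K,K/C\}$.

1. If $\Pi$ is open and $\Pi^+$ is any law of arbitrary client distributions, there are $\eta>0$ and a population $\tilde\Pi$ on $p_1,\dots,p_K$ such that $(1-\eta)\tilde\Pi+\eta\Pi^+$ has the same $n$-sample law as $\Pi$.
2. Let $p'_1,\dots,p'_{K'}$, with $K'\ge K$, be any generic concepts having the same average as $p_1,\dots,p_K$. There are full populations on the two concept sets with identical $n$-sample laws.

The competitors with at most $K$ concepts in (a) and (b) need not be generic or diverse.

In (c.1), $\Pi^+$ may use any number of additional concepts. In (c.2), the second concept set can vary about the common average in almost any $K'-1$ directions. Thus the ambiguity below the threshold is not confined to nearby spans.

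The following table separates the effects of the two shifts, under the assumptions of Theorem 1.

| Factors that vary across clients | Samples per client to identify $K$ |
|---|---|
| Neither, or label shift only | $2$ suffice |
| Feature shift only | $\Theta(1+K/C)$, and $2$ suffice if $C>K$ |
| Both | $\Theta(K/C+\sqrt K)$ |

**Why a square root appears.** To cancel both shifts, one must compare samples with the same inputs and the same label counts. The rearrangements of $n$ labels among $n$ inputs involve at most $n\min\{n,C\}$ input–label pairs. If $K$ is at least this large, the mixtures satisfy no equation on these pairs that survives the shifts.

Conversely, with many classes there are $n!$ rearrangements. Up to a common factor, their probabilities are polynomials of degree $n$ in $K$ weights. They become linearly dependent when $n$ reaches a constant multiple of $\sqrt K$. The main work is to show that dependencies of comparable degree determine the whole span.

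### 4.2 Softmax Heads on Continuous Features

Now let $\mathcal X\subset\mathbb R^c$ be compact. Let $\mu$ be a probability measure with a Lebesgue density and support $\mathcal X$. Read (1) as a density with respect to $\mu$ and counting measure. We consider only continuous concepts and shifts, and populations whose client densities are uniformly bounded. The factors $a$ carry the supremum norm.

**Theorem 2.** Let $K\ge2$, $C\ge3$, and $p_k(x,y)\propto\exp(w_{ky}^\top x)$ for $k\le K+1$. Suppose the vectors $w_{ky}-w_{kC}$, for $y<C$, are linearly independent over $\mathbb Q$. Let $\Pi$ be a population on $p_1,\dots,p_K$.

**(a)** If $\Pi$ is diverse and $n\ge8n_0$, every population on at most $K$ concepts with the same $n$-sample law has the same concept span.

**(b)** Let the heads and $\mu$ be known. The null hypothesis consists of all populations on $p_1,\dots,p_K$. The alternative draws each client from $\Pi$, except that with probability $\gamma/\sqrt M$ the client has density $p_{K+1}$.

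- If $n\ge n_0$, a test has both error probabilities at most $e^{-\kappa^2\gamma^2/8}$, where $\kappa>0$ does not depend on $\Pi$.
- If $n\le\max\{\sqrt K,K/C\}$ and $\Pi$ is open with densities bounded away from zero, then for every fixed $\gamma$ the smallest possible sum of the worst-case null error and the alternative error tends to $1$.

### 4.3 Other Clustering Principles

A clustering principle specifies which differences between clients should not create clusters. We describe it by $m$ partitions of a finite sample space $\mathcal Z$. Clients have distributions

$$
P(z)\ \propto\ t_1(z)\cdots t_m(z)\sum_k\omega_kp_k(z), \tag{3}
$$

where $t_j>0$ is constant on each cell of partition $j$.

Concepts are positive and sum to one on each cell of the first partition. They are generic if their entries are algebraically independent after one point is deleted from each such cell. Partitioning by input and then by label gives (1). Taking the first partition to be trivial makes the concepts joint distributions.

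Let $\Gamma(n)$ be the largest size of a set that meets at most $n$ cells of every partition.

**Theorem 3.** Consider a diverse population on $K\ge2$ generic concepts in model (3).

**(a)** If $\Gamma(n)\ge4^m(n+K)$, the conclusions of Theorem 1(a) hold with $2n$ samples per client.

**(b)** If $\Gamma(n)\le K$, the conclusions of Theorem 1(c) hold with $n$ samples per client.

**Corollary 4.** Let $\mathcal Z$ be a product of attribute spaces, and let the concepts in Theorem 3 be joint distributions. Suppose each shift depends on a prescribed subset of attributes, and these subsets form a hypergraph with fractional edge cover number $1<\rho<\infty$. If the alphabets are sufficiently large, identifying $K$ takes $\Theta(K^{1/\rho})$ samples per client. The constants depend only on the hypergraph.

For example, separate shifts on $J\ge2$ attributes give $K^{1/J}$. Shifts on all three pairs among three attributes give $K^{2/3}$.

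## 5 Conclusion and Limitations

For generic soft mixtures on large finite input spaces, ignoring both feature and label shift costs $\Theta(K/C+\sqrt K)$ samples per client. Additional clients cannot replace these samples.

The estimators use exponentially large matrices, and the required number of clients may be enormous. We do not show that HCFL$^+$ attains the threshold. Theorems 1 and 2 exclude binary labels, and genericity excludes concepts related by exact label swaps. The populations in the lower bound may use extreme shifts that are correlated with the weights. On continuous spaces, our lower bound rules out detection at the parametric rate but does not rule out identification at slower rates.

## References

- E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.
- A. Anandkumar, D. Foster, D. Hsu, S. Kakade and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. *NeurIPS*, 2012.
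- A. Atserias, M. Grohe and D. Marx. Size bounds and query plans for relational joins. *SIAM Journal on Computing*, 2013.
- S. Bonhomme. Functional differencing. *Econometrica*, 2012.
- G. Chamberlain. Analysis of covariance with qualitative data. *Review of Economic Studies*, 1980.
- G. Chamberlain. Binary response models for panel data: Identification and information. *Econometrica*, 2010.
- P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*, 1998.
- J. Fan, Z. T. Ke and Z. Shi. Optimal demixing of nonparametric densities. arXiv:2603.27457, 2026.
- A. Ghosh, J. Chung, D. Yin and K. Ramchandran. An efficient framework for clustered federated learning. *NeurIPS*, 2020.
- Y. Guo, X. Tang and T. Lin. FedRC: Tackling diverse distribution shifts challenge in federated learning by robust clustering. arXiv:2301.12379, 2023.
- Y. Guo, X. Tang and T. Lin. Enhancing clustered federated learning: Integration of strategies and improved methodologies. *ICLR*, 2025. arXiv:2310.05397.
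- R. Hartley and F. Schaffalitzky. Reconstruction from projections using Grassmann tensors. *International Journal of Computer Vision*, 2009.
- M. Ibrahim, N. Gebraeel and W. Xie. A federated generalized expectation-maximization algorithm for mixture models with an unknown number of components. arXiv:2601.21160, 2026.
- O. Marfoq, G. Neglia, A. Bellet, L. Kameni and R. Vidal. Federated multi-task learning under a mixture of distributions. *NeurIPS*, 2021.
- J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
- F. Sattler, K.-R. Müller and W. Samek. Clustered federated learning: Model-agnostic distributed multitask optimization under privacy constraints. *IEEE Transactions on Neural Networks and Learning Systems*, 2020.
- D. Tasche. Factorizable joint shift in multinomial classification. *Machine Learning and Knowledge Extraction*, 2022.
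- R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.
- Z. Wang, P. Li, G. Yang and Q. Zhang. FedSPM: Routing-enabled federated learning under dual heterogeneity via semiparametric mixture. arXiv:2607.04085, 2026.

## Appendix A: Theoretical Study

The proofs are organized as follows.

- **A.1** defines the polynomial relations that survive all shifts.
- **A.2** shows when these relations exist and how they determine the concepts.
- **A.3** proves the main results.

### A.1 Definitions and Assumptions

We work in model (3) unless stated otherwise. Let $\mathcal A$ be the affine space of arrays that sum to one on each cell of the first partition. A subset of $\mathcal Z$ is *free* if it omits a point from every such cell. The entries of generic concepts on any free set are algebraically independent, since all maximal free sets have the same size and generate the same field.

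For $z\in\mathcal Z$, define the linear form

$$
\ell_z(\omega)=\sum_k\omega_kp_k(z).
$$

For a second concept set $p'$, write $\ell'_z(\omega')$. If $F$ is a homogeneous polynomial, or *form*, in variables $(q_z)$, then $F(\ell)$ is the polynomial in $\omega$ obtained by substitution.

The *type* of a monomial records its total degree in each cell of each partition. A form is *balanced* if all its monomials have the same type. For a balanced form and any client,

$$
F(P)=\chi\cdot F(\ell(\omega)),\qquad \chi>0. \tag{4}
$$

Apart from normalization, $\chi$ is a monomial in the values of the shift factors. Distinct types give distinct monomials.

A *relation* is a balanced form with $F(\ell)\equiv0$. Let $I_d(p)$ be the span of the relations of degree $d$, and let $r_d(p)$ be its codimension among all forms of degree $d$.

We will repeatedly use the following fact:

$$
\text{a balanced form that vanishes on }\mathcal A\text{ is zero.} \tag{5}
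$$

Indeed, every positive array is obtained from an element of $\mathcal A$ by a shift on the first partition.

### A.2 Preliminary and Lemmas

**Lemma A.1 (The data reveal the relations).** Suppose a diverse population on $p$ and any population on $p'$ have the same $2d$-sample law. Then $I_d(p')\subseteq I_d(p)$.

*Proof.* For a real form $F$ of degree $d$, the $2d$-sample law determines $\mathbb EF(P)^2$. If $F$ is a relation for $p'$, this expectation is zero by (4). Hence $F(\ell(\omega))=0$ almost surely in the first population. Diversity gives $F(\ell)\equiv0$. ∎

**Lemma A.2 (Relations count concepts).** The number $r_d(p)$ has the same value $r_d(K)$ for all generic sets of $K$ concepts. Every set $p'$ of at most $K$ concepts satisfies $r_d(p')\le r_d(K)$. If $I_d(p)\ne0$ for a generic set of $K$ concepts, then

$$
r_d(1)<r_d(2)<\dots<r_d(K+1).
$$

*Proof.* The number $r_d(p)$ is the sum, over types, of the ranks of the maps $F\mapsto F(\ell)$. Their matrix entries are polynomials over $\mathbb Q$ in the free coordinates of $p$. Every rank is therefore maximal at every generic point. A smaller concept set can be padded by repetitions without changing its relations. This proves the first two claims.

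Extend $p$ to $K+1$ generic concepts and fix $k\le K$. The first $k$ concepts have a nonzero relation $F$. By linear algebra, we may take its coefficients in the field generated by those concepts.

The free coordinates of $p_{k+1}$ are algebraically independent over that field. If $F(p_{k+1})=0$, then $F$ vanishes on $\mathcal A$, contrary to (5). Thus adding $p_{k+1}$ strictly reduces $I_d$. ∎

**Lemma A.3 (Existence of relations).**

1. If $\Gamma(d)\ge4^m(d+K)$, then $I_d(p)\ne0$.
2. In model (1) with $C\ge3$, any $n_0$ distinct inputs and $C-1$ labels support a nonzero relation in which every monomial uses each input once. Moreover, $n_0\le100K/(C-1)+11\sqrt K$.

*Proof.* The forms of degree $d$ in $\omega$ have dimension $\binom{d+K-1}{d}$. Any larger collection of monomials of one type therefore gives a relation.

For the first claim, take a set attaining $\Gamma(d)$. The number of squarefree monomials of degree $d$ on this set is

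$$
\binom{\Gamma(d)}d\ge4^{md}\binom{d+K}{d}.
$$

They have at most $\binom{2d-1}{d}^m<4^{md}$ types, so one type contains enough monomials.

For the second claim, consider the monomials $\prod_jq_{x_jy_j}$ with prescribed label counts. They have one type, and their number is the left side of (2).

To bound $n_0$, put

$$
v=\min\{C-1,\lceil10\sqrt K\rceil\},\qquad d=v\lceil100K/v^2\rceil.
$$

Then $dv\ge100K$ and $d\le100K/(C-1)+11\sqrt K$. Applying $\binom{d+K}{d}\theta^d(1-\theta)^K\le1$ with $\theta=10/(10+v)$ gives

$$
\binom{d+K}{d}\le(1+v/10)^de^{10K/v}\le\big[e^{1/10}(1+v/10)\big]^d<(v!)^{d/v}. \tag{6}
$$

The last inequality follows from $(v!)^{1/v}\ge\sqrt v$ for $v=2,3,4$, and from $(v!)^{1/v}\ge v/e$ for $v\ge5$. Concatenating $d/v$ permutations of $v$ labels gives $(v!)^{d/v}$ words with equal label counts. Hence (2) holds. ∎

**Lemma A.4 (Absence of relations).** Let $p$ be generic and $\Gamma(n)\le K$. Let $F$ be a nonzero balanced form of degree $n$, let $S$ index its variables, and let $L_S$ be the linear span of $\mathcal A|_S$. Then $\omega\mapsto\ell(\omega)|_S$ maps $\mathbb R^K$ onto $L_S$, and $F$ vanishes on no nonempty open subset of $L_S$. In particular, $I_n(p)=0$.

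*Proof.* All monomials of $F$ use the same cells, so $S$ meets at most $n$ cells of each partition. Thus $\dim L_S\le|S|\le K$. Some $K$ elements of $\mathcal A$ have restrictions spanning $L_S$. This is witnessed by a nonzero minor, so generic concepts have the same property.

If $F$ vanished on an open subset of $L_S$, it would vanish on $L_S$ and hence on $\mathcal A$. This contradicts (5). ∎

The next two lemmas concern model (1) under the assumptions of Theorem 1. We allow complex coefficients. Note that $n_0\le61K\le|\mathcal X|$.

A *read-out* of a linear form $\lambda(\omega)$ at $z$ is a pair of balanced forms $(G,H)$ such that $H$ and $q_zG$ have the same type, this type has degree at most $n_0$, and

$$
G(\ell)\ne0,\qquad H(\ell)=\lambda\,G(\ell).
$$

We permit $H=0$. For $z=(x,y)$, the ratio $H/G$ evaluates to $a(x)b(y)\lambda(\omega)$ on an unnormalized client, wherever the denominator is nonzero.

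**Lemma A.5 (Read-outs exist).** Every linear form has a read-out at every $z$.

*Proof.* Lemma A.3 gives a free set $S$ supporting a nonzero relation with squarefree monomials. Choose such a relation $F$ of least degree, with coefficients in the field generated by the concept entries on $S$. Pick a variable $q_e$ that occurs in it and write

$$
F=q_eG-H,
$$

where $G$ and $H$ do not involve $q_e$. Minimality gives $G(\ell)\ne0$.

Consider the monomials on $S\setminus\{e\}$ having the type of $G$, and let $W_1$ be the span of their images under $q\mapsto\ell$. Define $W_2$ in the same way for the type of $F$. Both spaces have bases over the field $\mathbb F$ generated by the concept entries on $S\setminus\{e\}$. The linear map

$$
W_1\oplus W_2\ni(g,h)\longmapsto\lambda g-h
$$

is not injective when $\lambda=\ell_e$.

Failure of injectivity is expressed by the vanishing of minors, which are polynomials in $\lambda$ over $\mathbb F$. The coefficients of $\ell_e$ are algebraically independent over $\mathbb F$. Hence the map fails to be injective for every $\lambda$. A nonzero kernel element must have $g\ne0$, and so gives a read-out at $e$.

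Finally, permutations of inputs and labels move $e$ to any $z$ and move $S$ to another free set. The induced isomorphism of purely transcendental fields carries $F$ to a relation with the same properties. The argument then applies at $z$. ∎

**Lemma A.6 (Rigidity).** Let $p'_1,\dots,p'_{K'}$ be complex arrays whose rows sum to one, with $K'\le K$. If $I_{4n_0}(p')=I_{4n_0}(p)$, then $p'$ and $p$ have the same span.

*Proof.* Choose $z$ with $\ell'_z\ne0$. Multiplying by powers of $q_z$ shows that the two concept sets have the same relations in every degree up to $4n_0$. Write $N=|\mathcal X|$.

**Step 1: A rational change of weights.** For a read-out $(G,H)$ of $\lambda$ at $z$, define

$$
\sigma_z(\lambda)=H(\ell')/G(\ell')\in\mathbb C(\omega').
$$

The denominator is nonzero because $G$ is not a relation. We claim that this value does not depend on the read-out, that it is linear in $\lambda$, and that

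$$
\sigma_{xy}(\lambda)\sigma_{x'y'}(\nu)=\sigma_{xy}(\nu)\sigma_{x'y'}(\lambda)=\sigma_{xy'}(\lambda)\sigma_{x'y}(\nu). \tag{7}
$$

Each required equality involves at most four read-outs. Clearing denominators gives a balanced form of degree at most $4n_0$. For instance, each equality in (7) gives a form $H_1H_2G_3G_4-H_3H_4G_1G_2$. This form vanishes at $\ell$ by the definition of a read-out, so it also vanishes at $\ell'$. This proves the claim.

Each $\sigma_z$ is injective, since $\lambda\ne0$ implies $H(\ell)\ne0$ and hence $H(\ell')\ne0$. The read-out $(1,q_z)$ gives $\sigma_z(\ell_z)=\ell'_z$.

By the first equality in (7), the maps $\sigma_z$ differ only by nonzero rational factors. By the second, the matrix of these factors has rank one. Consequently,

$$
\ell'_{xy}(\omega')=\alpha_x(\omega')\,\beta_y(\omega')\,\ell_{xy}(\sigma(\omega')) \tag{8}
$$

for nonzero rational functions $\alpha_x,\beta_y$ and a vector $\sigma$ of $K$ linearly independent rational functions, each homogeneous of degree one. After absorbing a common factor into $\alpha$, we may take the components of $\sigma$ to be forms of one degree $D$ with no common factor. Since $K\ge2$, we have $D\ge1$ and $K'\ge2$.

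**Step 2: The map $\sigma$ sends a general line into a line.** Put

$$
f_x=\frac{\ell_{x1}(\sigma)}{\ell_{x2}(\sigma)},\qquad g_x=\frac{\ell'_{x1}}{\ell'_{x2}}.
$$

Equation (8) gives $f_x=\theta g_x$, where $\theta$ does not depend on $x$. Each $f_x$ is nonconstant, because the components of $\sigma$ are independent and $\ell_{x1},\ell_{x2}$ are not proportional.

Restrict to a general projective line with coordinate $s$. It misses the common zeros of $\sigma$, which have codimension at least two. All the functions above remain defined and nonzero, and every $f_x$ remains nonconstant.

Let $V\subset\mathbb C[s]$ be the span of the restricted components of $\sigma$. A nonconstant rational function cannot preserve a nonzero finite-dimensional space under multiplication, since it would then be algebraic over $\mathbb C$. Hence

$$
\dim(V+f_xV)\ge\dim V+1. \tag{9}
$$

Suppose $\dim V\ge3$. Identify linear forms with their coefficient vectors, and set

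$$
R_x=(\ell_{x1},-g_x\ell_{x2})\in\mathbb C(s)^{2K}.
$$

Every $R_x$ annihilates $(\sigma,\theta\sigma)$. Choose a set $B$ of at most $2K$ inputs whose vectors form a basis of the span of all the $R_x$. For $x\notin B$, define

$$
U_x=\big\{(\lambda,\nu)\in\mathbb C^{2K}:(\lambda,-g_x\nu)\in\operatorname{span}_{\mathbb C(s)}\{R_{x'}:x'\in B\}\big\}.
$$

This space contains $(\ell_{x1},\ell_{x2})$. It lies in the kernel of $(\lambda,\nu)\mapsto\lambda(\sigma)-f_x\nu(\sigma)$, whose image is $V+f_xV$. By (9), $\dim U_x\le2K-4$.

Each $g_x$ is a ratio of two polynomials of degree at most one, so three numbers specify it. Let $\mathbb F$ be generated by these numbers and the coefficients of $\ell_{x1},\ell_{x2}$ for $x\in B$. Its transcendence degree is at most $|B|(2K+3)$.

For $x\notin B$, expanding minors in powers of $s$ gives linear equations for $U_x$ over $\mathbb F$ extended by the three numbers specifying $g_x$. Thus $(\ell_{x1},\ell_{x2})$ adds at most $3+(2K-4)=2K-1$ to the transcendence degree. All $2KN$ entries for labels 1 and 2 are algebraically independent, because $C\ge3$. Therefore

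$$
2KN\le|B|(2K+3)+(N-|B|)(2K-1).
$$

This gives $N\le4|B|\le8K$, a contradiction. Since $f_x$ is nonconstant, $\dim V=2$.

**Step 3: The map $\sigma$ is linear.** On the chosen line, $\sigma$ is now a map of degree $D$ onto a projective line. On that image line, each ratio $\ell_{x1}/\ell_{x2}$ has one zero and one pole.

Any $K$ of the forms with labels 1 and 2 are linearly independent, so at most $K-1$ of them vanish at any point. Since $N>2K$, there are inputs $x,x'$ whose four zeros and poles are distinct. Then $f_x/f_{x'}$ has degree $2D$ in $s$. It also equals $g_x/g_{x'}$, which has degree at most two. Hence $D=1$.

Write $\sigma(\omega')=A\omega'$. The $K$ rows of $A$ are independent, so $K'=K$ and $A$ is invertible.

**Step 4: The remaining factors are constant.** Let $\tilde\ell=\ell\circ A$. By genericity, these forms are pairwise nonproportional. For $x\ne x'$ and $y\ne y'$, equation (8) gives

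$$
\ell'_{xy}\ell'_{x'y'}\tilde\ell_{xy'}\tilde\ell_{x'y}=\ell'_{xy'}\ell'_{x'y}\tilde\ell_{xy}\tilde\ell_{x'y'}.
$$

By unique factorization, $\ell'_{xy}$ is proportional to $\tilde\ell_{xy}$ or to $\tilde\ell_{x'y'}$. Using two choices of $x'$ forces the first option. Every product $\alpha_x\beta_y$ is therefore constant, and we may take $\alpha_x,\beta_y\in\mathbb C\setminus\{0\}$.

The sum $\sum_y\ell'_{xy}$ does not depend on $x$. Hence there is a nonzero linear form $\nu$ with

$$
\sum_y\beta_y\ell_{xy}=\nu/\alpha_x\quad\text{for every }x. \tag{10}
$$

Suppose $\beta_{y_0}\ne\beta_C$ for some $y_0$. Eliminate $\ell_{xC}$ using the row sums. Equation (10) then determines all $NK$ entries with label $y_0$ from the other free entries and the $N+C+K$ numbers in $\alpha,\beta,\nu$. Genericity requires $NK\le N+C+K$, which is false.

Thus all $\beta_y$ are equal. By (10), all $\alpha_x$ are equal too. So $\ell'$ is a constant multiple of $\ell\circ A$, and the spans coincide. ∎

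### A.3 Main Results

**Proof of Theorems 1(a) and 3(a).** Let $d$ be half the number of available samples, rounded down. Lemma A.3 gives $I_d(p)\ne0$, after multiplying a relation by a monomial if necessary.

A competitor with the same law satisfies $r_d(p')\ge r_d(K)$ by Lemma A.1. Lemma A.2 therefore excludes fewer than $K$ concepts. If the competitor is generic and diverse, Lemma A.1 applies in both directions and gives $r_d(K')=r_d(K)$. Lemma A.2 then gives $K'=K$.

For the estimator, arrange the $2d$-sample law as a matrix indexed by pairs of $d$-tuples. Set an entry to zero when the two tuples have different types, and call the result $\mathbf Q$. Each remaining block is the Gram matrix of the random monomials of one type. By (4) and diversity, its kernel consists of the coefficient vectors of relations. Hence $\operatorname{rank}\mathbf Q=r_d(K)$.

Construct $\hat{\mathbf Q}$ in the same way from the empirical law of the $M$ clients. Then $\mathbb E\|\hat{\mathbf Q}-\mathbf Q\|_F^2\le1/M$, and changing one client changes this norm by at most $\sqrt2/M$. For $M\ge16$, McDiarmid's inequality gives

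$$
\Pr\big(\|\hat{\mathbf Q}-\mathbf Q\|_F>M^{-1/4}\big)\le e^{-\sqrt M/4}.
$$

Let $\hat r$ count the singular values of $\hat{\mathbf Q}$ exceeding $M^{-1/4}$. Let $\hat K$ be the least $k$ with $r_d(k)\ge\hat r$, or $1$ if there is none. Once $2M^{-1/4}$ is below the least positive eigenvalue of $\mathbf Q$, we have $\hat K=K$ outside the displayed event. ∎

**Proof of Theorem 1(b).** Take $d=4n_0$. For a competitor with at most $K$ concepts, Lemma A.1 gives $I_d(p')\subseteq I_d(p)$, while Lemma A.2 gives $\dim I_d(p')\ge\dim I_d(p)$. The spaces are equal, and Lemma A.6 identifies the span.

For estimation, let $\mathbf N$ and $\mathbf S$ be the orthogonal projectors onto $\ker\mathbf Q$ and $\mathcal E$. Each has the form $B(B^\top B)^{-1}B^\top$ for a basis matrix $B$ over $\mathbb Q(p)$. This expression depends only on the column span of $B$.

Consider a field automorphism of $\mathbb C$ that fixes the entries of $\mathbf N$. It carries $p$ to normalized complex arrays with the same $I_d$. By Lemma A.6, it preserves their span and therefore fixes $\mathbf S$. A number fixed by all automorphisms over a finitely generated subfield of $\mathbb C$ belongs to that subfield. Consequently,

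$$
\mathbf S=\mathcal R(\mathbf N)
$$

for a rational map $\mathcal R$ over $\mathbb Q$ whose denominators are nonzero at $\mathbf N$. The same map works for every generic set of $K$ concepts, since any two such sets are related by a field isomorphism.

Let $\hat{\mathbf N}$ project onto the right singular vectors of $\hat{\mathbf Q}$ with singular values at most $M^{-1/4}$. Perturbation of singular subspaces gives $\hat{\mathbf N}-\mathbf N=O_P(M^{-1/2})$. Since $\mathcal R$ is smooth near $\mathbf N$, the estimator $\mathcal R(\hat{\mathbf N})$ has the claimed rate. An unknown $K$ can be replaced by $\hat K$. ∎

**Proof of Theorems 1(c) and 3(b).** In model (1), $\Gamma(n)\le n\min\{n,C\}$. Both statements therefore have $\Gamma(n)\le K$.

For (c.1), consider the linear space

$$
\mathcal V=\{\mathbb E_\Pi[hP^{\otimes n}]:h\text{ is a bounded function of the client parameters}\}.
$$

A linear functional on symmetric tensors corresponds to a form $F$ of degree $n$. If it annihilates $\mathcal V$, then $F(P)=0$ almost surely, and hence on an open set of parameters. Distinct types give distinct monomials in the shift factors, so every balanced part of $F$ is a relation. Lemma A.4 gives $F=0$.

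Thus $\mathcal V$ contains every symmetric tensor. Choose $h$ so that $\mathbb E_\Pi[hP^{\otimes n}]$ is the $n$-sample law of $\Pi^+$. Summing entries gives $\mathbb E_\Pi h=1$. For small $\eta>0$, the measure

$$
\tilde\Pi=\frac{1-\eta h}{1-\eta}\,\Pi
$$

is the required population.

For (c.2), start with any full populations on the two concept sets. For each, form the convex cone of tensors $\mathbb E[hP^{\otimes n}]$, where $h$ ranges over functions bounded above and below by positive constants. If the cones meet, normalizing a common element proves the claim.

Otherwise, a nonzero linear functional separates them. By full support and continuity, this gives a nonzero form $F$ that is nonnegative on every client of the first model and nonpositive on every client of the second.

Give each cell the shift value $e^{s\xi}$, with exponents $\xi$ that are linearly independent over $\mathbb Q$. As $s\to\infty$, one type in $F$ has a strictly larger growth rate than the others. Its nonzero balanced part $F_*$ satisfies

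$$
F_*(\ell(\omega))\ge0,\qquad F_*(\ell'(\omega'))\le0
$$

for all positive $\omega,\omega'$.

Let $S$ index the variables of $F_*$. By Lemma A.4, both positive orthants map to open subsets of $L_S$. Both images contain the restriction of the common average concept. Hence $F_*$ vanishes on their nonempty open intersection, contradicting Lemma A.4. ∎

**Proof of the remaining table entries.** If $a$ is common to all clients, then $P(x,1)$ is a positive random multiple of $a(x)\ell_{x1}(\omega)$. The matrix $(\mathbb E[P(x,1)P(x',1)])_{x,x'}$ therefore has rank at most the number of concepts, with equality under Assumptions 1 and 2.

With feature shift only, $\Gamma(n)\le nC$, which gives the lower bound. All $C^d$ label words on $d$ distinct inputs have one type. By (6) with $v=C$, they give a relation when $dC\ge100K$. If $C>K$, a relation already exists for $d=1$. The proof of Theorem 1(a) then applies with $2d$ samples. ∎

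**Proof of Corollary 4.** Suppose there are $J$ attributes. The fractional cover inequality states that $|S|\le\prod_e|\pi_e(S)|^{u_e}$ for every fractional edge cover $(u_e)$, where $\pi_e$ is projection onto the attributes in $e$ (Atserias et al., 2013). Hence $\Gamma(n)\le n^\rho$.

By linear programming duality, there are $v_j\ge0$ with $\sum_jv_j=\rho$ and $\sum_{j\in e}v_j\le1$ for every edge. If all alphabets have size at least $n$, a box with sides $\lfloor n^{v_j}\rfloor$ shows that $\Gamma(n)\ge2^{-J}n^\rho$. Since $\rho>1$, Theorem 3 gives both bounds. ∎

**Proof of Theorem 2.** We first show that the heads are generic on almost every finite tuple of inputs. Their free entries generate the same field as the odds $\exp((w_{ky}-w_{kC})^\top x_j)$, and the two collections have the same size. Distinct monomials in these odds are exponentials with distinct exponent vectors. A nonzero polynomial in the odds is therefore a nonzero analytic function of the inputs, so its zero set is null. There are only countably many polynomials over $\mathbb Q$.

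**Part (a).** The density $\mathbb E\prod_jP(x_j,y_j)$ is continuous by bounded convergence. Since $\mu$ has full support, the law determines it at every tuple, including tuples with repeated inputs.

Restrict it to a generic set $\mathcal X_0$ of $64K+C$ inputs. Lemma A.1 uses only these moments and does not require the restricted clients to sum to one. Lemmas A.1, A.2 and A.6 show that the competing concepts on $\mathcal X_0$ are an invertible linear transformation of the true concepts. This transformation is unique, because the true concepts are linearly independent there.

By Fubini's theorem, we can choose $\mathcal X_0$ so that $\mathcal X_0\cup\{x\}$ is generic for almost every $x$. The same transformation therefore holds almost everywhere, and by continuity it holds everywhere.

**Part (b), upper bound.** Use $n_0$ samples per client. For $\mathbf x\in\mathcal X^{n_0}$, let $T(\mathbf x)$ consist of the vectors $(u_{\mathbf y})$ such that

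$$
\sum_{\mathbf y\text{ with given label counts}}u_{\mathbf y}\prod_j\ell_{x_jy_j}\equiv0
$$

for every choice of label counts. Let $\psi(\mathbf x,\cdot)$ be the orthogonal projection of $(\prod_jp_{K+1}(x_j,y_j))_{\mathbf y}$ onto $T(\mathbf x)$. This function is measurable and bounded by one in absolute value.

Its mean is zero for every null client. For the new client, its mean is

$$
\kappa=\int\|\psi(\mathbf x,\cdot)\|_2^2\,d\mu^{n_0}(\mathbf x).
$$

For almost every $\mathbf x$, Lemma A.3 supplies a nonzero relation in $T(\mathbf x)$ over the field generated by the first $K$ concepts. As in Lemma A.2, it does not vanish at $p_{K+1}$. Hence $\kappa>0$.

Reject the null when the average of $\psi$ over clients exceeds $\gamma\kappa/(2\sqrt M)$. Hoeffding's inequality bounds both errors by $e^{-\kappa^2\gamma^2/8}$.

**Part (b), lower bound.** We claim that $\mathcal V$, defined as before, is dense in the symmetric square-integrable functions. Suppose a symmetric $\psi$ is orthogonal to it. Since $\Pi$ is open, the continuous polynomial map

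$$
(a,b,\omega)\longmapsto\int\prod_ja(x_j)\sum_{\mathbf y}\psi(\mathbf x,\mathbf y)\prod_jb(y_j)\ell_{x_jy_j}(\omega)\,d\mu^n(\mathbf x)
$$

vanishes on an open set and therefore vanishes identically.

The powers $a^{\otimes n}$ of continuous functions span a dense subspace of symmetric $L^2(\mu^n)$. Thus the inner sum vanishes almost everywhere for each $(b,\omega)$. Taking rational values first shows that, for almost every $\mathbf x$, it vanishes as a polynomial in $(b,\omega)$. Its coefficients in $b$ are relations. Lemma A.4 gives $\psi=0$, proving the claim.

For any $\delta>0$, we can therefore choose a bounded $h$ with $\mathbb E_\Pi h=1$ and

$$
\big\|p_{K+1}^{\otimes n}-\mathbb E_\Pi[hP^{\otimes n}]\big\|_2\le\delta.
$$

The normalization can be imposed by rescaling, because total mass is continuous in $L^2$.

Put $\eta=\gamma/\sqrt M$. For large $M$, the measure $(1-\eta+\eta h)\Pi$ is a null population. Its $n$-sample density is bounded away from zero and lies within $\eta\delta$ of the alternative in $L^2$. Their chi-squared divergence is thus $O(\gamma^2\delta^2/M)$, with a constant independent of $\delta$.

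For $M$ clients, the divergence is at most $e^{O(\gamma^2\delta^2)}-1$. Since $\delta$ is arbitrary, the total variation distance from the alternative to the null family tends to zero. ∎

**Remark.** Lemmas A.3 and A.4 locate the first degree at which a relation exists. Lemma A.5 shows that, for generic concepts, one relation already gives access to every linear function of the weights. This is why recovering the span costs only a constant factor more samples per client than counting the concepts.
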